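\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\K}{\mathcal K}

\title{On the exact divergence rate of step-function least-squares projection for Gaussian blur and related operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du and Du bounded the error of the least-squares projection method by the best approximation error times the secant of an ``offset angle''. We determine, on the exponential scale and for each individual solution, how far this bound can be improved in a standard situation. The trial spaces consist of the step functions on the uniform meshes of width $1/n$ in $(0,1)$, and the data are exact. The operator is Gaussian blur, band limitation, or more generally a Fourier or Laplace transform measured with a weight that integrates $\exp(|s|^\alpha)$ for some $\alpha>1$. The secant of the offset angle is then $(2+o(1))^n$. For every nonconstant solution in $L^2(0,1)$, the upper limit of the $n$th root of the error equals $2a^a(1-a)^{1-a}$, where $a\le\frac12$ is the largest number such that the solution is constant on $(0,a)$ and on $(1-a,1)$ (Theorem \ref{thm1}). For nonconstant solutions analytic on $[0,1]$ the error is $(2+o(1))^n$, so no subsequence converges. For real convolution kernels in this class, and for weights of bounded support, the full sequence of approximations converges if and only if the solution is constant on each half of the interval (Theorem \ref{thm2}).
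\end{abstract}

\section{Introduction}

This paper concerns the behaviour of the least-squares projection method at a prescribed solution, in a case where the method does not converge for all solutions. We use the framework of Du and Du \cite{DD14}.

Let $T:X\to Y$ be a bounded operator between Hilbert spaces, with Moore--Penrose inverse $T^\dag$. Suppose that the orthogonal projections $P_{X_n}$ onto finite-dimensional subspaces $X_n$ tend strongly to the identity, and put $T_n:=TP_{X_n}$. In \cite{DD14}, the sequence $\{(X_n,T_n)\}$ is called an LPA (least-squares projection approximation) for $T$; the subspaces need not be nested. Our operators will be injective. For $y\in\mathcal D(T^\dag)$ we write
\[
x:=T^\dag y,\qquad x_n:=T_n^\dag y=Q_nx,\qquad Q_n:=T_n^\dag T .
\]
Thus $x_n$ is the element $v\in X_n$ that minimizes $\|T(x-v)\|$.

Du and Du isolate two conditions for convergence. The first, kernel approximability, is automatic for injective $T$. The second involves the \emph{offset angle} $\theta_n$, which for injective $T$ is the largest canonical angle between $X_n$ and $T^*T(X_n)$. By \cite[Theorem 1.2 and its proof]{DD14}, $x_n\to x$ for all $x$ exactly when $\sup_n\theta_n<\frac\pi2$, and
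\begin{equation}\label{eq:DD}
\|I-Q_n\|=\sec\theta_n,\qquad \|x_n-x\|\le\sec\theta_n\,\dist(x,X_n).
\end{equation}
Kindermann \cite{Kin16} and Du and Du \cite{DD20} later gave angle criteria for operators with arbitrary null spaces.

When $\sup_n\theta_n=\frac\pi2$, these results show that some solution is not recovered, but they do not say which. The same question is left open by the usual counterexamples. In those of Seidman \cite{Sei80}, Spies and Temperini \cite{ST06}, Du \cite{Du08} and Neubauer (see \cite{Kin16}), the operator or the subspaces are constructed for the purpose. There are also criteria for a single solution, such as
\[
x_n\to x\iff\limsup_{n\to\infty}\|x_n\|\le\|x\|
\]
(see \cite{LH85,GN88,DD14,Kin16}), but to apply this criterion one must already control the sequence $\{x_n\}$. One might therefore hope that the factor $\sec\theta_n$ in \eqref{eq:DD} reflects only rough solutions, and that it can be reduced under a smoothness assumption or a source condition.

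We settle this question, on the exponential scale, for a class of operators containing Gaussian blur, discretized by step functions on uniform meshes. The results are as follows.
\begin{itemize}
\item We find the best exponential factor in \eqref{eq:DD} for \emph{every} nonconstant $x\in L^2(0,1)$. It depends only on how far $x$ stays constant from the two ends of the interval.
\item Smoothness does not help. Every nonconstant analytic solution, and in particular every nonzero solution in $\mathcal R(T^*)$, produces errors with the same exponential growth as $\sec\theta_n$.
\item The solutions for which the full sequence $\{x_n\}$ converges form a space of dimension at most two. The dimension is exactly two for real convolution kernels in the class and for weights of bounded support.
\end{itemize}

Here is the precise setting. Let $X:=L^2(0,1)$, with complex scalars, and let
\[
X_n:=\Big\{v\in X:\ v\text{ is constant on }\big(\tfrac jn,\tfrac{j+1}n\big)\text{ for }0\le j<n\Big\}.
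\]
We assume that there are a complex number $\sigma$ with $|\sigma|=1$, a measurable weight $w\ge0$ and a number $\alpha>1$ such that
\begin{equation}\label{eq:class}
\|Tf\|^2=\int_{\mathbb R}\Big|\int_0^1e^{\sigma st}f(t)\,dt\Big|^2w(s)\,ds\quad\forall f\in X,
\qquad 0<\int_{\mathbb R}e^{|s|^\alpha}w(s)\,ds<\infty .
\end{equation}
Convolutions from $L^2(0,1)$ to $L^2(\mathbb R)$ correspond to $\sigma=\mathrm i$, and Laplace transforms to $\sigma=\pm1$. The inner integral is an entire function of $s$, so $T$ is injective. Hence $\{(X_n,T_n)\}$ is an LPA with kernel approximability.

For $0\le a\le\frac12$, let $Z_a$ be the space of those $f\in X$ that are a.e.\ constant on each of the intervals $(0,a)$ and $(1-a,1)$. Then $Z_0=X$ and $Z_{1/2}=X_2$. Define
\[
a(x):=\max\{a\in[0,\tfrac12]:x\in Z_a\},\qquad \varrho(a):=2\,a^a(1-a)^{1-a}.
\]
The function $\varrho$ decreases strictly from $\varrho(0)=2$ to $\varrho(\frac12)=1$.

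\begin{theorem}\label{thm1}
Let $T$ satisfy \eqref{eq:class}, and let $X_n$ be the spaces of step functions above.

{\rm(a)} \emph{Offset angle:} $\displaystyle\lim_{n\to\infty}(\sec\theta_n)^{1/n}=2$.

{\rm(b)} \emph{Rate for each solution:} Every nonconstant $x\in X$ satisfies
\begin{equation}\label{eq:rate}
\limsup_{n\to\infty}\|x_n-x\|^{1/n}=\varrho(a(x)).
\end{equation}
Moreover, for each $\varepsilon>0$ and all large $n$,
\begin{equation}\label{eq:improved}
\|x_n-x\|\le\big(\varrho(a(x))+\varepsilon\big)^n\dist(x,X_n).
\end{equation}

{\rm(c)} \emph{Divergence along every subsequence:} If $x\in X$ and $x(t)=A+Bt^\gamma+o(t^\gamma)$ as $t\downarrow0$, with $B\ne0$ and $\gamma>0$, then
\[
\lim_{n\to\infty}\|x_n-x\|^{1/n}=2 .
\]
In particular, this holds for every nonconstant $x$ that is analytic on $[0,1]$.
\end{theorem}

\begin{theorem}\label{thm2}
In the setting of Theorem \ref{thm1}, assume either that $\sigma=\mathrm i$ and $w$ is even, or that $w$ has bounded support. For $x\in X$, the following statements are equivalent:

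{\rm(a)} $x_n\to x$ in norm;

{\rm(b)} $x_n\to x$ weakly;

{\rm(c)} $\sup_n\|x_n\|<\infty$;

{\rm(d)} $x$ is constant on $(0,\frac12)$ and on $(\frac12,1)$.

\noindent When they hold, $\|x_n-x\|=O(n^{-1/2})$.
\end{theorem}

\begin{remark}
The number $2$ and the function $\varrho$ are familiar from Runge's phenomenon. The Lebesgue constants of equispaced polynomial interpolation grow like $(2+o(1))^n$ (see \cite{TW91}). The Newton--Cotes weights are exponentially large (Ouspensky \cite{Ous25}, P\'olya \cite{Pol33}). After a change of interval, $\varrho$ is the rate found by Byrne, Mills and Smith \cite{BMS90} for the interpolants of $|t|$. Platte and Driscoll \cite{PD05} found a Runge phenomenon for Gaussian interpolation, by an exponential change of variable similar to the one used below. Worst-case instability of rapidly convergent approximation from samples is proved in \cite{PTK11,APS19}.

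In view of these works, part (a) of Theorem \ref{thm1} is natural. Our main contribution is the lower bound in \eqref{eq:rate}, which excludes cancellation for every square-integrable solution. We know of no earlier result of this kind for the least-squares projection method.
\end{remark}

Sections 2 and 3 contain the proofs of the two theorems. Section 4 treats concrete operators, source conditions and images in several dimensions, and examines the hypotheses. Section 5 summarizes the results.

\section{Proof of Theorem \ref{thm1}}

We first show that $x_n$ has nearly the same polynomial moments as $x$, and deduce the upper bounds. We then show that a growth rate below $\varrho(a)$ would force the two constant pieces of $x\in Z_a$ to extend further. That step compares the meshes of widths $1/n$ and $1/(n+1)$.

The letters $C$ and $c$ denote positive constants independent of $n$, and $n$ is always large. Let $t_j:=j/n$ for $0\le j\le n$, and let $\ell_0,\dots,\ell_n$ be the Lagrange polynomials of these nodes. Put
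\[
d_n(z):=\min_j|z-t_j|,\qquad I_a:=[a,1-a],\qquad D:=\{z\in\mathbb C:|z-\tfrac12|\le2\}.
\]
Suppressing the dependence on $n$ in $b_m$ and $\beta_m$, we also put
\[
b_m(t):=\binom{nt}{m},\qquad
\omega_n(t):=b_{n+1}(t)=\frac{n^{n+1}}{(n+1)!}\prod_{j=0}^n(t-t_j),\qquad
\beta_m(f):=\int_0^1f\,b_m'\,dt .
\]
For $v\in X_n$, extended by zero, let $J_j(v):=v(t_j-)-v(t_j+)$. If $G\in C^1[0,1]$, integration over the intervals of constancy gives
\begin{align}
\int_0^1vG'\,dt&=\sum_{j=0}^nJ_j(v)G(t_j)&&\forall v\in X_n,\label{eq:step}\\
\Big|\int_0^1fG'\,dt\Big|&\le C_a\|f\|\Big(|G(0)|+|G(1)|+\max_{I_a}\big(|G|+|G'|\big)\Big)&&\forall f\in Z_a.\label{eq:flat}
\end{align}

The potential
\[
U(z):=1+\int_0^1\log|z-t|\,dt
\]
is continuous on $\mathbb C$. Evaluating the integral with principal logarithms, we get
\begin{equation}\label{eq:U}
U(z)=\re\Lambda(z)+\pi|\im z|,\qquad \Lambda(z):=z\log z+(1-z)\log(1-z),
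\end{equation}
for nonreal $z$ and for $0<z<1$. Therefore $\varrho(a)=2e^{U(a)}$ and
\[
-\log2=U(\tfrac12)\le U(t)\le U(a)\le0\qquad\forall t\in I_a .
\]

\begin{lemma}\label{lem:omega}
There is an absolute constant $C$ such that
\begin{equation}\label{eq:omega}
n^{-C}d_n(z)e^{nU(z)}\le|\omega_n(z)|\le n^Cd_n(z)e^{nU(z)}\qquad\forall z\in D,
\end{equation}
and such that, on $[0,1]$,
\begin{equation}\label{eq:bl}
|b_m|+|b_m'|\le m\,n^Ce^{nU}\quad(m>n),\qquad |\ell_j|+|\ell_j'|\le n^C2^ne^{nU}\quad(0\le j\le n).
\end{equation}
\end{lemma}

\begin{proof}
Fix $z\in D$ and set $\phi(t):=\log\max\{|z-t|,\frac1{2n}\}$. The supremum norm and the total variation of $\phi$ on $[0,1]$ are $O(\log n)$, and $\int_0^1\phi=U(z)-1+O(1/n)$. Hence
\[
\sum_{j=0}^n\phi(t_j)=nU(z)-n+O(\log n).
\]
All nodes except a nearest one satisfy $|z-t_j|\ge\frac1{2n}$. Since $\log(n^{n+1}/(n+1)!)=n+O(\log n)$, we obtain \eqref{eq:omega}.

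It follows that $\omega_n$, with one or two of its linear factors deleted, is bounded by $n^Ce^{nU}$, after an increase of $C$. It also follows that $|\omega_n'(t_j)|\ge n^{-C}2^{-n}$. The product rule now gives \eqref{eq:bl} for $b_{n+1}$ and for $\ell_j(t)=\omega_n(t)/((t-t_j)\omega_n'(t_j))$. For $m>n+1$, write
\begin{equation}\label{eq:bm}
b_m(t)=\omega_n(t)\prod_{j=n+1}^{m-1}\frac{nt-j}{j+1}.
\end{equation}
On $[0,1]$, each factor of this product and its derivative have modulus at most $1$.
\end{proof}

\begin{lemma}\label{lem:op}
Let $\nu$ be a finite positive measure whose support is an infinite subset of the disc $|\xi|\le\delta$. Let $p_j$ be its monic orthogonal polynomials, and let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto the polynomials of degree less than $n$. Then the zeros of every $p_j$ lie in the disc. For $0\le i<n\le m$, the coefficient of $\xi^i$ in $\Pi\xi^m$ has modulus at most
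\[
\binom mi(2\delta)^{m-i}.
\]
\end{lemma}

\begin{proof}
The statement about zeros is due to Fej\'er. If $p_j=(\xi-\xi_0)q$, then $p_j\perp q$ gives $\xi_0=\int\xi|q|^2d\nu\big/\int|q|^2d\nu$.

For $j<n$, divide $\xi^m$ by $p_j$. The quotient $q$ is the sum of all $\binom mj$ monomials of degree $m-j$ in $\xi$ and the $j$ zeros of $p_j$. The remainder is orthogonal to $p_j$. Hence
\[
\frac{|\langle\xi^m,p_j\rangle|}{\|p_j\|^2}=\frac{\big|\int q\,|p_j|^2d\nu\big|}{\|p_j\|^2}\le\binom mj\delta^{m-j}.
\]
The coefficient of $\xi^i$ in $p_j$ has modulus at most $\binom ji\delta^{j-i}$. Sum over $j$ and use $\sum_{j=i}^m\binom mj\binom ji=\binom mi2^{m-i}$.
\end{proof}

To apply this lemma we truncate the weight. Fix $\kappa$ with $1/\alpha<\kappa<1$, and set
\[
|f|_n^2:=\int_{|s|\le n^\kappa}\Big|\int_0^1e^{\sigma st}f(t)\,dt\Big|^2w(s)\,ds,\qquad \eta_n:=2n^{(\kappa-1)/2}.
\]
For large $n$, $|\cdot|_n$ is a norm. Let $\tilde x_n$ be the element of $X_n$ nearest to $x$ in this norm.

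\begin{lemma}\label{lem:moments}
For all large $n$,
\begin{equation}\label{eq:trunc}
\|x_n-\tilde x_n\|\le n^{-n}\|x\|\qquad\forall x\in X.
\end{equation}
For fixed $a\in[0,\frac12]$,
\begin{equation}\label{eq:moments}
|\beta_i(x-x_n)|\le\eta_n^{\,n-i}\,e^{nU(a)+o(n)}\|x\|\qquad\forall x\in Z_a,\quad1\le i\le n,
\end{equation}
where the term $o(n)$ is independent of $x$ and $i$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to polynomials.} For $f\in X$ and $|\xi|<1$, define
\[
F_f(\xi):=\frac1\xi\int_0^1f(t)\,\frac{\partial}{\partial t}(1+\xi)^{nt}\,dt=\sum_{m=0}^\infty\beta_{m+1}(f)\,\xi^m .
\]
If $v\in X_n$ takes the values $v_0,\dots,v_{n-1}$, then $F_v(\xi)=\sum_jv_j(1+\xi)^j$. So $v\mapsto F_v$ is a bijection from $X_n$ onto the polynomials of degree less than $n$. Cauchy's inequality gives
\begin{equation}\label{eq:vnorm}
\|v\|\le\max_j|v_j|\le\max_{|1+\xi|=1}|F_v(\xi)|\le2^n\max_{1\le i\le n}|\beta_i(v)| .
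\end{equation}

Put $\xi(s):=e^{\sigma s/n}-1$. For $|s|,|s'|\le n^\kappa$ and large $n$,
\begin{equation}\label{eq:xi}
|\xi(s)|\le\frac{2|s|}n,\qquad|\xi(s)-\xi(s')|\ge\frac{|s-s'|}{2n},\qquad
\int_0^1e^{\sigma st}f(t)\,dt=\frac{\xi(s)}{\sigma s}F_f(\xi(s)).
\end{equation}
Let $\nu$ be the image under $s\mapsto\xi(s)$ of the measure $|\xi(s)/s|^2w(s)\,ds$ on $[-n^\kappa,n^\kappa]$. Then $|f|_n=\|F_f\|_{L^2(\nu)}$, and consequently $F_{\tilde x_n}=\Pi F_x$. Whenever $\nu$ is supported in $|\xi|\le\delta<\frac12$, Lemma \ref{lem:op} yields
\begin{equation}\label{eq:defect}
|\beta_{i+1}(x-\tilde x_n)|\le\sum_{m=n}^\infty\binom mi(2\delta)^{m-i}|\beta_{m+1}(x)|,\qquad0\le i<n .
\end{equation}

\emph{Step 2: moments of the truncated problem.} We may take $\delta=2n^{\kappa-1}$, so that $2\delta=\eta_n^2$. Let $x\in Z_a$ and $m\ge n$. Since $b_{m+1}(0)=b_{m+1}(1)=0$, estimates \eqref{eq:flat} and \eqref{eq:bl} give
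\[
|\beta_{m+1}(x)|\le C_a(m+1)n^Ce^{nU(a)}\|x\| .
\]
Also $\binom mi\eta_n^{m-i}\le(1+\eta_n)^m$, and $\eta_n(1+\eta_n)\le\frac12$ for large $n$. The right side of \eqref{eq:defect} is therefore at most
\[
C_an^Ce^{nU(a)}\|x\|\,(1+\eta_n)^n\eta_n^{\,n-i}\sum_{k=0}^\infty(n+1+k)2^{-k}.
\]
As $\eta_n\to0$, this proves \eqref{eq:moments} with $\tilde x_n$ in place of $x_n$. On $[0,1]$ we have
\begin{equation}\label{eq:crude}
|b_i'|\le i\,n^i/i!\le ne^n\qquad(1\le i\le n).
\end{equation}
Together with \eqref{eq:vnorm} and the case $a=0$, this shows that $\|x-\tilde x_n\|\le C^n\|x\|$ for all $x\in X$.

\emph{Step 3: removal of the truncation.} Choose a bounded set $S$ of positive measure on which $w$ has a positive lower bound. Given $\xi_0\in\mathbb C$, let $s_0\in\overline S$ minimize $|\xi(s_0)-\xi_0|$. By \eqref{eq:xi},
\[
|\xi(s)-\xi_0|\ge\tfrac12|\xi(s)-\xi(s_0)|\ge\frac{|s-s_0|}{4n}\qquad\forall s\in S .
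\]
The mean of $\log|s-s_0|$ over $S$ is bounded below independently of $s_0$, and $|\xi(s)/s|\ge\frac1{2n}$. Applying this to each zero of $p_j$ and using Jensen's inequality, we get $\|p_j\|_{L^2(\nu)}\ge(c/n)^n$ for $j<n$. On the circle $|1+\xi|=1$ we have $|p_j|\le3^j$. Expanding $F_v$ in the $p_j$ and using \eqref{eq:vnorm}, we obtain
\[
\|v\|\le(Cn)^n|v|_n\qquad\forall v\in X_n .
\]

By \eqref{eq:class}, $0\le\|Tf\|^2-|f|_n^2\le Ce^{-n^{\kappa\alpha}/2}\|f\|^2$ for large $n$. The minimizing properties of $\tilde x_n$ and $x_n$ now give
\begin{align*}
|x-\tilde x_n|_n^2+|x_n-\tilde x_n|_n^2&=|x-x_n|_n^2\le\|T(x-x_n)\|^2\le\|T(x-\tilde x_n)\|^2\\
&\le|x-\tilde x_n|_n^2+Ce^{-n^{\kappa\alpha}/2}\|x-\tilde x_n\|^2 .
\end{align*}
Hence $\|x_n-\tilde x_n\|\le(Cn)^ne^{-n^{\kappa\alpha}/4}\|x\|$, which implies \eqref{eq:trunc} because $\kappa\alpha>1$. Finally, by \eqref{eq:crude},
\[
|\beta_i(x_n-\tilde x_n)|\le ne^nn^{-n}\|x\|\le(\eta_n/2)^n\|x\|\le\eta_n^{\,n-i}e^{nU(a)}\|x\| .
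\]
With Step 2, this proves \eqref{eq:moments}.
\end{proof}

\begin{lemma}\label{lem:upper}
For fixed $a\in[0,\frac12]$ we have $\|x-x_n\|\le\varrho(a)^ne^{o(n)}\|x\|$, uniformly for $x\in Z_a$.
\end{lemma}

\begin{proof}
Newton's interpolation formula gives $\ell_j=\sum_{i=j}^n(-1)^{i-j}\binom ijb_i$. So, by \eqref{eq:step},
\[
|J_j(x_n)|=\Big|\int_0^1x_n\ell_j'\,dt\Big|\le\Big|\int_0^1x\,\ell_j'\,dt\Big|+2^n\sum_{i=1}^n|\beta_i(x-x_n)| .
\]
Both terms are at most $\varrho(a)^ne^{o(n)}\|x\|$. For the first, use \eqref{eq:flat}, \eqref{eq:bl} and $\varrho(a)\ge1$; for the second, use \eqref{eq:moments}. It remains to note that $\|x_n\|\le\sum_j|J_j(x_n)|$.
\end{proof}

The lower bounds use the transform
\[
\K f(z):=\int_0^1\frac{f(t)}{(z-t)^2}\,dt=\int_0^1f(t)\,\frac{\partial}{\partial t}\frac1{z-t}\,dt,\qquad z\notin[0,1].
\]
We need three of its properties.
\begin{itemize}
\item[(K1)] If $v\in X_n$, then $\K v(z)=\sum_jJ_j(v)/(z-t_j)$. Hence $\omega_n\K v$ is a polynomial.
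\item[(K2)] If $a>0$ and $f\in Z_a$, then the distribution $\mu:=-f'$ on $(0,1)$ is supported in $I_a$, and
\[
\K f(z)=\mu\Big(\frac1{z-\cdot}\Big)+\frac{f(1-)}{z-1}-\frac{f(0+)}z .
\]
\item[(K3)] If $\K f$ extends holomorphically to a neighbourhood of an open interval $I\subseteq(0,1)$, then $f$ is constant on $I$.
\end{itemize}
The first two follow by integration by parts. The third holds because $\K f(\cdot+\mathrm i\varepsilon)-\K f(\cdot-\mathrm i\varepsilon)$ is $2\pi\mathrm i$ times the derivative of the Poisson integral of $f$, and so tends to $2\pi\mathrm if'$ in the sense of distributions.

For $x\in Z_a$, put
\[
E_n:=\omega_n\,\K(x-x_n).
\]
By (K1) and (K2), $E_n$ extends holomorphically to $\mathbb C\setminus I_a$.

\begin{lemma}\label{lem:E}
Let $0\le a<\frac12$ and $x\in Z_a$.

{\rm(a)} Uniformly for $z\in D\setminus I_a$,
\[
|E_n(z)|\le e^{nU(a)+o(n)}\dist(z,I_a)^{-2}.
\]

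{\rm(b)} Suppose that $\|x-x_n\|\le\lambda^n$ for all $n$ in an infinite set $\mathbb M$, where $0<\lambda<\varrho(a)$. Then for each compact $K\subset(\operatorname{int}D)\setminus I_a$ there is $c>0$ such that
\[
\max_K|E_n|\le e^{n(U(a)-c)}\qquad\text{for all large }n\in\mathbb M .
\]
\end{lemma}

\begin{proof}
(a) Summing the identities
\[
\frac{b_i(t)}{b_i(z)}-\frac{b_{i+1}(t)}{b_{i+1}(z)}=\frac{n(z-t)\,b_i(t)}{(i+1)\,b_{i+1}(z)},\qquad0\le i\le n,
\]
we obtain, for $z\notin[0,1]$,
\[
\frac{\omega_n(z)}{z-t}=\frac{\omega_n(t)}{z-t}+\sum_{i=0}^n\frac n{i+1}\,\frac{b_{n+1}(z)}{b_{i+1}(z)}\,b_i(t).
\]
Differentiate in $t$ and integrate against $x-x_n$. The first term on the right vanishes at all nodes, so \eqref{eq:step} gives
\[
E_n(z)=\int_0^1x(t)\,\frac{\partial}{\partial t}\frac{\omega_n(t)}{z-t}\,dt+\sum_{i=1}^n\frac n{i+1}\,\frac{b_{n+1}(z)}{b_{i+1}(z)}\,\beta_i(x-x_n).
\]
The integral obeys the stated bound by \eqref{eq:flat} and \eqref{eq:bl}. For $i<n$, the geometric mean of $i+2,\dots,n+1$ is at least $((n+1)!)^{1/(n+1)}\ge n/e$. Hence
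\[
\Big|\frac{b_{n+1}(z)}{b_{i+1}(z)}\Big|=\prod_{j=i+1}^n\frac{|nz-j|}{j+1}\le(3e)^{n-i}\qquad\forall z\in D .
\]
Since $3e\eta_n\le1$ for large $n$, the sum is at most $e^{nU(a)+o(n)}$ by \eqref{eq:moments}. The estimate extends to $[0,1]\setminus I_a$ by continuity.

(b) We have $U(\frac12)+\log\lambda<U(a)$. So there are $c_0>0$ and a small closed disc $\Delta$ near $\frac12$, in the open upper half-plane, on which $U+\log\lambda\le U(a)-2c_0$. The definition of $E_n$ and \eqref{eq:omega} give $\max_\Delta|E_n|\le e^{n(U(a)-c_0)}$ for large $n\in\mathbb M$.

Choose a connected open set $V\supset K\cup\Delta$ whose closure lies in $(\operatorname{int}D)\setminus I_a$. By the two-constants theorem (see \cite{Ran95}), there is $\vartheta\in(0,1)$ such that
\[
\max_K|g|\le\big(\max_\Delta|g|\big)^\vartheta\big(\sup_V|g|\big)^{1-\vartheta}
\]
for all bounded holomorphic $g$ on $V$. Apply this to $g=E_n$ and use (a).
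\end{proof}

The next lemma produces constant pieces at the ends of the interval, and the one after it prolongs them.

\begin{lemma}\label{lem:end}
If $x\in X$ and $\limsup_n\|x-x_n\|^{1/n}<2$, then $x\in Z_b$ for some $b>0$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:E} with $a=0$ and with $\mathbb M$ containing all large integers. The estimates we use are symmetric under $z\mapsto1-z$, so it suffices to treat the endpoint $0$.

\emph{Step 1: decay to the left of $0$.} Define $\tau(z)\ge0$ by $\cosh\tau(z)=|z|+|z-1|$, and let $M_n(\tau)$ be the maximum of $\log|E_n|$ on the ellipse $\tau(z)=\tau$. The Joukowski map and Hadamard's three-circles theorem show that $M_n$ is convex for $\tau>0$. By Lemma \ref{lem:E}, $M_n(\tau)\le o(n)$ for each fixed $\tau\in(0,1]$, and $M_n(1)\le-2c_0n$ for some $c_0>0$.

Let $0<r\le\frac14$. On the half-circle $H_r:=\{|z|=r,\ \re z\le0\}$ we have $1+r\le\cosh\tau(z)\le\frac32$, and hence $\sqrt r\le\tau(z)\le1$. Convexity on $[\sqrt r/2,1]$ gives, for each fixed $r$,
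\begin{equation}\label{eq:left}
\max_{H_r}\log|E_n|\le-c_0\sqrt r\,n+o(n).
\end{equation}
On the other hand, \eqref{eq:U} shows that
\begin{equation}\label{eq:ur}
u(r):=\max_{|z|\le r}|U(z)|=O\big(r\log(1/r)\big)=o(\sqrt r)\qquad(r\downarrow0).
\end{equation}
In particular, by \eqref{eq:omega}, $\K x_n\to\K x$ on $H_r$ for every sufficiently small $r$.

\emph{Step 2: comparison of two meshes.} By (K1), the function
\[
W_n:=\omega_n\omega_{n+1}(\K x_{n+1}-\K x_n)=\omega_{n+1}E_n-\omega_nE_{n+1}
\]
is a polynomial. On the circle $|z|=r$, estimates \eqref{eq:omega}, \eqref{eq:left} and Lemma \ref{lem:E}(a) give
\[
\log|W_n(z)|\le n\,u(r)-c_0\sqrt r\,n\,\mathbf 1_{H_r}(z)+2\log\frac1{|\im z|}+o(n).
\]
The logarithmic term is integrable over the circle. Seen from any point of the disc $|z|\le r/2$, the arc $H_r$ has harmonic measure at least $\frac16$. Since $\log|W_n|$ is subharmonic,
\[
\max_{|z|\le r/2}\log|W_n|\le n\big(u(r)-\tfrac16c_0\sqrt r\big)+o(n).
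\]
By \eqref{eq:ur} we can fix $r$ and $c_1>0$ so that the right side is at most $-4c_1n$ for large $n$. Then fix $r_1\in(0,r/2]$ with $u(r_1)\le c_1$. The lower bound in \eqref{eq:omega} yields, for large $n$,
\begin{equation}\label{eq:two}
|\K x_{n+1}(z)-\K x_n(z)|\le\frac{e^{-c_1n}}{d_n(z)\,d_{n+1}(z)},\qquad|z|\le r_1 .
\end{equation}

\emph{Step 3: holomorphic extension.} By \eqref{eq:two}, $\K x_n$ converges locally uniformly on the slit disc $\{|z|<r_1\}\setminus[0,r_1)$. By Step 1 and the identity theorem, the limit is $\K x$.

A node $t_j=j/n$ in $(0,r_1)$ satisfies $d_{n+1}(t_j)\ge1/(n(n+1))$. Taking residues in \eqref{eq:two}, we get
\[
|J_j(x_n)|\le n(n+1)e^{-c_1n}\qquad(0<t_j<r_1).
\]
Choose a quadratic irrational $b\in(0,r_1)$. Then $d_n(z)\ge d_n(b)\ge c/n^2$ on the circle $|z|=b$. The functions
\[
z\Big(\K x_n(z)-\sum_{0<t_j<b}\frac{J_j(x_n)}{z-t_j}\Big)
\]
are holomorphic near the closed disc $|z|\le b$. By the last two estimates and \eqref{eq:two}, they converge uniformly on its boundary, and therefore on the whole disc. Off $[0,b]$ their limit is $z\K x(z)$. By (K3), $x$ is constant on $(0,b)$.
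\end{proof}

\begin{lemma}\label{lem:inner}
Let $0<a<\frac12$ and $x\in Z_a$. If $\limsup_n\|x-x_n\|^{1/n}<\varrho(a)$, then $x\in Z_b$ for some $b>a$.
\end{lemma}

\begin{proof}
Let $\mu=-x'$ be as in (K2), and let $\Sigma$ be the strip $0<\re z<1$. Let $\Gamma$ be the positively oriented boundary of a rectangle in $\Sigma\cap\operatorname{int}D$ that has $I_a$ in its interior. By (K1), (K2) and Lemma \ref{lem:E}(b), for large $n$ and every $g$ holomorphic in $\Sigma$,
\begin{equation}\label{eq:mu}
|\mu(\omega_ng)|=\Big|\frac1{2\pi\mathrm i}\oint_\Gamma E_ng\,dz\Big|\le Ce^{n(U(a)-c)}\max_\Gamma|g| .
\end{equation}

Define $\zeta_\pm(z):=\exp(\Lambda(z)\pm\mathrm i\pi z)$ on $\Sigma$. The function
\[
q_n:=\frac{\zeta_+^n-\zeta_-^n}{\omega_n}=\frac{2\mathrm i\,e^{n\Lambda(z)}\sin\pi nz}{\omega_n(z)}
\]
is holomorphic in $\Sigma$. Since $|\sin\pi nz|\le\pi n\,d_n(z)e^{\pi n|\im z|}$, formulas \eqref{eq:U} and \eqref{eq:omega} give $\max_\Gamma|q_n|\le n^C$. The difference $\zeta_+-\zeta_-=2\mathrm ie^\Lambda\sin\pi z$ has no zeros in $\Sigma$, and
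\[
\zeta_+^n=\frac{\omega_{n+1}q_{n+1}-\zeta_-\,\omega_nq_n}{\zeta_+-\zeta_-}.
\]
Apply \eqref{eq:mu} with the indices $n$ and $n+1$. As $U$ is continuous, there is $b\in(a,\frac12)$ such that
\begin{equation}\label{eq:powers}
\mu(\zeta_+^n)=O(r^n),\qquad r:=e^{U(b)} .
\end{equation}

The function
\[
\Psi(\zeta):=\mu\Big(\frac1{\zeta-\zeta_+(\cdot)}\Big)
\]
is holomorphic off the arc $\mathcal A:=\zeta_+(I_a)=\{e^{U(t)}e^{\mathrm i\pi t}:t\in I_a\}$. Near infinity it equals $\sum_{n\ge0}\mu(\zeta_+^n)\zeta^{-n-1}$. By \eqref{eq:powers}, this series converges for $|\zeta|>r$.

The set $\{|\zeta|>r\}\setminus\mathcal A$ is connected. Indeed, from any of its points one can move radially to infinity, unless the point has argument $\pi t$ with $t\in I_a$ and modulus less than $e^{U(t)}$. In that case, first rotate the point away from the positive imaginary axis until its argument leaves $\pi I_a$. This rotation avoids $\mathcal A$, because $U(t)$ increases with $|t-\frac12|$. Hence $\Psi$ agrees with the series on this set, and so extends holomorphically to $\{|\zeta|>r\}$.

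Let $t_*\in(0,b)\cup(1-b,1)$, so that $|\zeta_+(t_*)|>r$. On $(0,1)$ the function $\zeta_+$ is injective, and $\zeta_+'/\zeta_+=\Lambda'+\mathrm i\pi\ne0$. Thus $\zeta_+$ is univalent on a complex neighbourhood $V$ of a compact interval containing $I_a$ and $t_*$. Consequently
\[
\frac{\zeta_+'(z)}{\zeta_+(z)-\zeta_+(t)}-\frac1{z-t}
\]
is holomorphic on $V\times V$. Applying $\mu$ in the variable $t$ and using (K2), we see that $\zeta_+'(z)\Psi(\zeta_+(z))-\K x(z)$ extends holomorphically to a neighbourhood of $t_*$. The first term extends as well, and therefore so does $\K x$. By (K3), $x\in Z_b$.
\end{proof}

The last lemma uses one mesh at a time. Its scale $1/(n\log n)$ also governs the classical asymptotics of the Newton--Cotes weights \cite{Ous25}.

\begin{lemma}\label{lem:power}
Let $x$ be as in Theorem \ref{thm1}{\rm(c)}, and put
\[
G_n(t):=t\,e^{-\sqrt n\,t}\prod_{j=1}^n\Big(1-\frac{nt}j\Big)=(-1)^n\frac{n+1}n\,e^{-\sqrt n\,t}\,\omega_n(t).
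\]
Then $(n\log n)^{\gamma+1}\int_0^1xG_n'\,dt$ has a finite nonzero limit.
\end{lemma}

\begin{proof}
Since $G_n(0)=G_n(1)=0$, we may assume $A=0$. Fix an integer $k\ge1$. On $[k/n,\frac12]$ we have $e^{nU}\le e^{nU(k/n)}\le(k/n)^k$. So \eqref{eq:bl} gives
\[
|G_n'|\le n^C(k/n)^k\ \text{ on }[k/n,\tfrac12],\qquad|G_n'|\le n^Ce^{-\sqrt n/2}\ \text{ on }[\tfrac12,1],
\]
with $C$ independent of $k$. If $k>C+\gamma+2$, the integral over $[k/n,1]$ contributes nothing to the limit.

Set $L:=n\log n$. Locally uniformly for $u\in\mathbb C$,
\[
g_n(u):=L\,G_n(u/L)=u\,e^{-u/(\sqrt n\log n)}\prod_{j=1}^n\Big(1-\frac u{j\log n}\Big)\longrightarrow ue^{-u}.
\]
Hence $g_n'(u)\to(1-u)e^{-u}$. Let $0\le u\le k\log n$. Then the factors with $j<k$ are bounded, and those with $j\ge k$ lie between $0$ and $e^{-u/(j\log n)}$. So the product is $O(e^{-u})$, even with one factor omitted, and the product rule gives $|g_n'(u)|\le C_k(1+u)e^{-u}$. By dominated convergence,
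\[
L^{\gamma+1}\int_0^{k/n}xG_n'\,dt=\int_0^{k\log n}L^\gamma x(u/L)\,g_n'(u)\,du\longrightarrow B\int_0^\infty u^\gamma(1-u)e^{-u}\,du .
\]
The limit equals $-B\gamma\int_0^\infty u^\gamma e^{-u}du$, which is not zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
(b) Let $x$ be nonconstant and $a=a(x)$. Lemma \ref{lem:upper} gives ``$\le$'' in \eqref{eq:rate}. If $a<\frac12$, strict inequality would contradict the maximality of $a$, by Lemma \ref{lem:end} or Lemma \ref{lem:inner}. If $a=\frac12$, then $x$ has a jump at $\frac12$. For odd $n$ this point is the midpoint of a cell, so $\|x_n-x\|\ge\dist(x,X_n)\ge cn^{-1/2}$. This proves \eqref{eq:rate}.

For \eqref{eq:improved}, write $x-x_n=(I-Q_n)(x-P_{X_n}x)$. If $a=0$, apply Lemma \ref{lem:upper} to $x-P_{X_n}x$. If $a>0$, choose $a'\in(0,a)$ with $\varrho(a')<\varrho(a)+\varepsilon$. Then $x-P_{X_n}x\in Z_{a'}$ for large $n$, and the lemma applies with $a'$.

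(c) The upper limit is at most $2$ by Lemma \ref{lem:upper}. Suppose that the lower limit is less than $2$. Then Lemma \ref{lem:E}(b) applies with $a=0$, some infinite set $\mathbb M$, and the circle $|z-\frac12|=1$. By (K1) and Cauchy's formula,
\[
\Big|\int_0^1xG_n'\,dt\Big|=\frac{n+1}{2\pi n}\Big|\oint_{|z-1/2|=1}E_n(z)e^{-\sqrt n\,z}\,dz\Big|\le Ce^{-cn+\sqrt n}
\]
for large $n\in\mathbb M$. This contradicts Lemma \ref{lem:power}. A nonconstant function analytic on $[0,1]$ has the required expansion by Taylor's formula.

(a) By \eqref{eq:DD}, $\sec\theta_n=\|I-Q_n\|$. The upper bound is Lemma \ref{lem:upper} with $a=0$, and the lower bound is (c) with $x(t)=t$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

After Theorem \ref{thm1}, the main task is to prove convergence for the single function
\[
h(t):=\operatorname{sign}(t-\tfrac12).
\]
For even $n$ we have $h\in X_n$, and so $h_n:=Q_nh=h$. In the two lemmas below, $n=2N+1$ is odd.

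\begin{lemma}\label{lem:even}
If $\sigma=\mathrm i$ and $w$ is even, then $\|h_n-h\|=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
By \eqref{eq:trunc}, it suffices to consider the minimizer $\tilde h_n$ of the truncated problem. The norm $|\cdot|_n$ is invariant under complex conjugation and under reflection about $\frac12$. By uniqueness, $\tilde h_n$ is real and odd about $\frac12$.

Let $v\in X_n$ be real and odd about $\frac12$. The derivative of $h-v$, extended by zero, consists of a mass $2$ at $\frac12$ and masses $-c_j$ at the points $\frac12\pm\frac{2j+1}{2n}$, $0\le j\le N$. As $v$ varies, $(c_j)$ runs through all real vectors with $\sum_jc_j=1$. The function $\cos\frac{(2j+1)s}{2n}$ is an odd polynomial of degree $2j+1$ in $u:=\cos\frac s{2n}$. Therefore
\begin{equation}\label{eq:R}
\Big|\int_0^1e^{\mathrm ist}(h-v)(t)\,dt\Big|=\frac{2|R(u)|}{|s|},\qquad R(u):=1-u\,p(u^2),
\end{equation}
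where $p$ runs through all real polynomials of degree at most $N$ with $p(1)=1$.

For $v=\tilde h_n$, the normal equations read
\[
\int_{|s|\le n^\kappa}R(u)\,u(1-u^2)\,q(u^2)\,\frac{w(s)}{s^2}\,ds=0\qquad\text{whenever }\deg q<N .
\]
Let $n$ be so large that $u_*:=\cos(n^{\kappa-1}/2)\ge2^{-1/2}$. The polynomial $R$ is nonzero, since $R(0)=1$. It changes sign at least $N$ times in $(u_*,1)$. Otherwise we could choose $q\ne0$ so that $R(u)q(u^2)$ has constant sign there, and the integral would not vanish.

Hence $p$ interpolates $\lambda^{-1/2}$ at $N+1$ distinct points $\lambda_0=1$ and $\lambda_1,\dots,\lambda_N\in(\frac12,1)$. Interpolating under the integral sign in
\[
\lambda^{-1/2}=\frac1\pi\int_0^\infty\frac{d\tau}{\sqrt\tau\,(\lambda+\tau)},
\]
we obtain
\[
\lambda^{-1/2}-p(\lambda)=\frac1\pi\int_0^\infty\prod_{j=0}^N\frac{\lambda_j-\lambda}{\lambda_j+\tau}\;\frac{d\tau}{\sqrt\tau\,(\lambda+\tau)} .
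\]
For $0<\lambda\le1$, the factors with $j\ge1$ have modulus at most $1$, and the factor with $j=0$ has modulus at most $1-\lambda$. Thus $|R(u)|\le1-u^2$ on $[0,1]$. Since $R(-u)=2-R(u)$, we also have $|R|\le3$ on $[-1,1]$. Plancherel's theorem and \eqref{eq:R} give
\[
\|h-\tilde h_n\|^2\le\frac2\pi\int_{|s|\le\pi n}\sin^4\Big(\frac s{2n}\Big)\frac{ds}{s^2}+\frac2\pi\int_{|s|>\pi n}\frac{9\,ds}{s^2}\le\frac Cn .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compact}
If $w$ has bounded support, then $\|h_n-h\|=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
For large $n$ we have $\tilde h_n=h_n$, and \eqref{eq:defect} holds with $\delta=C/n$. For $m>n$, formula \eqref{eq:bm} and Wallis's inequality give
\[
|\beta_m(h)|=2|b_m(\tfrac12)|\le2|\omega_n(\tfrac12)|=2^{-n}\frac{n!!}{(n+1)!!}\le2^{-n}n^{-1/2}.
\]
For $i<n$ we have $\sum_{m\ge i}\binom mi(2\delta)^{m-i}=(1-2\delta)^{-i-1}\le C$. It follows that
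\[
|\beta_i(h-h_n)|\le C\,2^{-n}n^{-1/2},\qquad1\le i\le n .
\]
The same estimate holds for the approximation $h_n^\circ$ associated with $\sigma=\mathrm i$ and $w=\mathbf 1_{[-1,1]}$. By \eqref{eq:vnorm}, $\|h_n-h_n^\circ\|\le Cn^{-1/2}$. Lemma \ref{lem:even} applies to $h_n^\circ$ and completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) $\Rightarrow$ (b) $\Rightarrow$ (c): Norm convergence implies weak convergence, and weakly convergent sequences are bounded.

(c) $\Rightarrow$ (d): If $x\notin X_2$, then $a(x)<\frac12$ and $\varrho(a(x))>1$. By \eqref{eq:rate}, $\{x_n\}$ is unbounded.

(d) $\Rightarrow$ (a): The space $X_2$ is spanned by $1$ and $h$, and $Q_n1=1$. Lemmas \ref{lem:even} and \ref{lem:compact} give $\|x_n-x\|=O(n^{-1/2})$.
\end{proof}

\begin{remark}
The implication (c) $\Rightarrow$ (d) uses only \eqref{eq:class}. So for every operator in that class, the solutions for which the method converges form a subspace of $X_2$.
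\end{remark}

\section{Examples and Remarks}

We begin with operators to which both theorems apply.

\begin{example}[Gaussian blur]\label{ex:gauss}
For $\tau>0$, define $T:L^2(0,1)\to L^2(\mathbb R)$ by
\[
Tx(s):=\frac1{\sqrt{4\pi\tau}}\int_0^1e^{-(s-t)^2/(4\tau)}x(t)\,dt .
\]
Solving $Tx=y$ is the backward heat problem on the line, with initial temperature supported in $[0,1]$. By Plancherel's theorem, \eqref{eq:class} holds with $\sigma=\mathrm i$, the even weight $w(s)=e^{-2\tau s^2}/(2\pi)$, and $\alpha=\frac32$. The rates in Theorem \ref{thm1} do not depend on $\tau$. In the same way, both theorems apply to the convolutions with symbols $e^{-\tau|s|^p}$, $p>1$.
\end{example}

\begin{example}[Band limitation and the finite Laplace transform]
Consider
\[
Tx(s):=\int_0^1\frac{\sin\Omega(s-t)}{\pi(s-t)}\,x(t)\,dt\quad(s\in\mathbb R),
\qquad
Tx(s):=\int_0^1e^{st}x(t)\,dt\quad(0<s<1),
\]
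where $\Omega>0$. The first operator has $\sigma=\mathrm i$ and $w=\mathbf 1_{[-\Omega,\Omega]}/(2\pi)$. The second has $\sigma=1$ and $w=\mathbf 1_{(0,1)}$. Both weights have bounded support.
\end{example}

A source condition is the usual way to obtain a rate of convergence for an ill-posed problem. In the present setting it guarantees the fastest exponential rate of divergence.

\begin{proposition}\label{prop:source}
Under \eqref{eq:class}, every nonzero $x\in\mathcal R(T^*)$ satisfies $\|x_n-x\|^{1/n}\to2$.
\end{proposition}

\begin{proof}
The space $\mathcal R(T^*)=\mathcal R((T^*T)^{1/2})$ is determined by \eqref{eq:class}. Hence
\[
x(t)=\int_{\mathbb R}e^{\bar\sigma st}g(s)w(s)\,ds\qquad\text{for some }g\in L^2(w\,ds).
\]
The right side is an entire function of $t$. By the Riemann--Lebesgue lemma, it tends to zero along the line $\mathrm i\sigma\mathbb R$. So it is not a nonzero constant, and Theorem \ref{thm1}(c) applies.
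\end{proof}

Gaussian blur of an image on $(0,1)^d$ is the $d$-fold tensor power of the operator in Example \ref{ex:gauss}, and $X_n^{\otimes d}$ is the space of images with $n^d$ pixels. For $d=2$, the next result says that the method converges only for images made of four constant squares.

\begin{proposition}
Let $T$ satisfy the assumptions of Theorem \ref{thm2}, and let $x\in L^2((0,1)^d)$. Let $x_n$ be its least-squares approximation for the operator $T^{\otimes d}$ and the subspace $X_n^{\otimes d}$. If $x\in X_2^{\otimes d}$, then $x_n\to x$. Otherwise $\limsup_n\|x_n\|^{1/n}>1$.
\end{proposition}

\begin{proof}
Since $TQ_n=P_{T(X_n)}T$, we have $x_n=Q_n^{\otimes d}x$. The first assertion therefore follows from Theorem \ref{thm2}.

Let $\psi=G'$ be a real polynomial, with $\deg G=k$. In Newton's expansion of $G$ in $b_0,\dots,b_k$, the coefficients are bounded by $2^k\max_{[0,1]}|G|$ for $n\ge k$. So \eqref{eq:moments}, with $a=0$, gives
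\[
\|Q_n^*\psi-\psi\|^{1/n}\to0 .
\]

Suppose now that $\limsup_n\|x_n\|^{1/n}\le1$, and fix real polynomials $\psi_2,\dots,\psi_d$. Let $f$ and $f^{(n)}$ be the inner products of $x$, in the last $d-1$ variables, with $\psi_2\otimes\dots\otimes\psi_d$ and with $Q_n^*\psi_2\otimes\dots\otimes Q_n^*\psi_d$, respectively. Then $\|f^{(n)}-f\|^{1/n}\to0$. The inner product of $x_n$ with $\psi_2\otimes\dots\otimes\psi_d$ in those variables is $Q_nf^{(n)}$. Since $\|Q_n\|\le3^n$ for large $n$, we get $\limsup_n\|Q_nf\|^{1/n}\le1$.

By \eqref{eq:rate}, $f\in X_2$. Polynomials are dense, so $x\in X_2\otimes X^{\otimes(d-1)}$. The same holds for each coordinate, and hence $x\in X_2^{\otimes d}$.
\end{proof}

We close with two limits on the scope of the theorems.

\begin{remark}[Nested meshes]
Formula \eqref{eq:rate} and Theorem \ref{thm2} concern the full sequence $n=1,2,3,\dots$, which is an LPA in the sense of \cite{DD14} but is not nested. Along the nested subsequence $n=2^k$, every dyadic step function is eventually reproduced exactly, so those two statements fail there. Theorem \ref{thm1}(a), (c) and Proposition \ref{prop:source} hold along every subsequence.

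The upper limit in \eqref{eq:rate} need not be a limit. For $x=\mathbf 1_{(0,1/3)}$ it equals $2^{5/3}/3>1$, while the error is zero whenever $3$ divides $n$.
\end{remark}

\begin{remark}[Exponential decay of the weight is not enough]
Let $T:L^2(0,1)\to L^2(\mathbb R)$ be convolution with the Poisson kernel, whose symbol is $e^{-\tau|s|}$. For $v\in X_n$, the modulus of the Fourier transform is $|\sin(s/2n)/(s/2n)|$ times a $2\pi n$-periodic function. By Parseval's identity, the band $|s|\le\pi n$ carries at least the fraction $4/\pi^2$ of $\|v\|^2$. Hence
\[
\|x_n\|\le\tfrac\pi2e^{\pi\tau n}\|Tx_n\|\le\tfrac\pi2e^{\pi\tau n}\|x\| .
\]
For $\tau<(\log2)/\pi$, all three parts of Theorem \ref{thm1} are therefore false for this operator.
\end{remark}

\section{Conclusions}

The offset angle of Du and Du measures the error of the least-squares projection method in the worst case. For the operators \eqref{eq:class} and step functions on uniform meshes, we have computed the exponential rate for each individual solution. The table collects the outcome, with convergence referring to the full sequence.
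\[
\begin{tabular}{|l|c|c|}
\hline
Solution $x$ & $\limsup_n\|x_n-x\|^{1/n}$ & Convergence\\ \hline
constant & $0$ & yes\\ \hline
nonconstant, $a(x)=\frac12$ & $1$ & yes, in the cases of Theorem \ref{thm2}\\ \hline
$0<a(x)=a<\frac12$ & $2a^a(1-a)^{1-a}$ & no\\ \hline
$a(x)=0$ & $2$ & no\\ \hline
nonconstant, analytic on $[0,1]$ & $2$ (a limit) & no, along any subsequence\\ \hline
\end{tabular}
\]

In this setting, the table shows how far \eqref{eq:DD} can be improved. For a given nonconstant solution, the factor $\sec\theta_n=(2+o(1))^n$ can be replaced by $(\varrho(a(x))+o(1))^n$, and by no smaller exponential. Thus an exponential improvement is possible only for solutions that are constant near both endpoints. Neither analyticity nor the source condition $x\in\mathcal R(T^*)$ gives one.

Our proofs rely on the uniform mesh and on piecewise constant trial functions. We have not determined the corresponding rates for graded meshes, for splines of higher degree, or for weights that decay only exponentially.

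\end{document}
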